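# Exact weighted MISE of the beta kernel density ratio estimator, and a blockwise estimator with faster rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted mean integrated squared error (MISE) of the beta kernel density ratio estimator (KDRE) is determined up to a factor $1+o(1)$. No smoothness is assumed, provided that the variance constant is finite and the smoothing parameter tends to zero not too fast. Under these conditions, the rate $n^{-4/5}+m^{-4/5}$ is attainable exactly when the ratio, in the quantile scale, belongs to a certain weighted Sobolev space. For ratios in this space that are bounded away from zero, the vanishing smoothing parameters for which the known MISE expansion holds are characterized. A data-driven blockwise beta KDRE is shown to be strictly faster for every ratio in the space. It also attains the minimax rate on quantile-scale Hölder classes of every order, with endpoint poles of order less than $1/2$.

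Keywords: density ratio; beta kernel; ranks; adaptive estimation.
MSC: 62G07; 62G20

## 1. Introduction

Two independent real samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ have distribution functions $F_X,F_Y$ and densities $f_X,f_Y$, and $g=f_X/f_Y$ is to be estimated. The variable $F_Y(X_1)$ has the density $r=g\circ F_Y^{-1}$, called the relative density. Ćwik and Mielniczuk (1989) therefore smoothed the ranks $G(X_i)$, where $G$ is the empirical distribution function of the $Y_j$. Their KDRE has a boundary bias, which Ćwik and Mielniczuk (1993) and Gijbels and Mielniczuk (1995) treated by reflection. Igarashi (2019) used the beta kernel of Chen (1999) instead:

$$
\widehat g_b(x)=\frac1n\sum_{i=1}^nK_b(G(X_i),G(x)),\qquad K_b(u,t)=\frac{u^{t/b+c}(1-u)^{(1-t)/b+c}}{B(t/b+c+1,(1-t)/b+c+1)}.
$$

Put $\mathrm{MISE}[\widehat g]=\mathrm E\int(\widehat g-g)^2f_Y$, $w(t)=t(1-t)$ and $V=(4\pi w)^{-1/2}$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. Theorem 8 of Igarashi (2019) reads

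$$
\mathrm{MISE}[\widehat g_b]=b^2\|\mathcal Lr\|^2+\mathcal V_b+o(b^2+\mathcal V_b),\tag{1}
$$

where

$$
\mathcal Lr=(c+1)(1-2t)r'+\frac12wr'',\qquad \mathcal V_b=b^{-1/2}\int_0^1\Big(\frac rn+\frac{r^2}m\Big)V.
$$

It gives the rate $n^{-4/5}+m^{-4/5}$. Its proof uses $c>1$, $mb^2/(\log m)^2\to\infty$, and continuity of $r''$ on the closed interval $[0,1]$. The last condition already fails for two normal densities that differ by a shift.

Faster rates are known for other estimators. Chagny and Lacour (2015) estimated $r$ itself adaptively over Besov balls. Holzmann and Meister (2026) obtained minimax rates in $\min(n,m)$ for local polynomial estimators of $g$ on compact sets, with known Hölder smoothness and a local lower bound on $f_Y$. For unbounded ratios and equal sample sizes, Xu et al. (2025) obtained rates optimal up to logarithms when $g(Y_1)$ is sub-exponential, and Liu et al. (2026) gave upper bounds under moment and source conditions. These three recent papers allow multivariate data and measure smoothness in the original scale, so their classes and ours are not nested.

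We improve (1) in two ways. First, we find the MISE of $\widehat g_b$ without smoothness, for all $c\ge0$, whenever $\mathcal V_b<\infty$, $b\to0$ and $mb\ge1$ (Theorem 2). For bounded ratios, smaller $b$ are covered too. This leads to sharp conditions for (1) and for its rate (Theorem 4).

Second, we improve the rate. A beta KDRE tuned separately on dyadic blocks of ranks has MISE $o(n^{-4/5}+m^{-4/5})$ whenever $r',wr''\in L^2$. Without knowledge of the class, it is minimax on Hölder classes that allow $r$ to grow like $w^{-a}$, $a<1/2$ (Theorems 7 and 8). The minimax rate can have different exponents in $n$ and $m$, and no smoothness or lower bound is required of $f_Y$.

Section 2 treats $\widehat g_b$, and Section 3 the blockwise estimator. Section 4 compares them in two examples, and Section 5 concludes. The lemmas and theorems are proved in the Appendix.

## 2. Weighted MISE of beta KDRE

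We fix $c\ge0$, with $0^0=1$. Nothing is lost, since for $-1<c<0$ the estimator is infinite to the left of $\min_jY_j$ whenever some $X_i$ falls there. The assumptions are as follows.

A1. The two random samples are independent, and $F_X$ is absolutely continuous with respect to $F_Y$. In limit statements, $n\to\infty$ and $m=m_n\to\infty$.

A2. $\int_0^1r^2V<\infty$.

A3. $b=b_n\to0$. Moreover, either $mb\ge1$, or $r$ is bounded and

$$
\frac{m^2b}{(\log m)^2}\to\infty\quad\text{if }c>0,\qquad m^4b^3\to\infty\quad\text{if }c=0.\tag{2}
$$

Assumption A2 only says that $\mathcal V_b$ is finite.

Our estimators depend only on the ordering of $x$ and the observations. When computing their risks, we may thus transform by $F_Y$ and assume that the $Y_j$ are uniform on $[0,1]$ and $g=r$. Write

$$
\widehat K(u,t)=K_b(G(u),G(t)),\qquad \Delta=\widehat K-K_b,\qquad \sigma(t)=[b\{w(t)+b\}]^{1/2},
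$$

$$
T_bf(t)=\int_0^1K_b(u,t)f(u)\,du,\qquad Sf(t)=\int_0^1\Delta(u,t)f(u)\,du.
$$

Given $\mathbf Y=(Y_1,\ldots,Y_m)$, the mean of $\widehat g_b$ is $T_br+Sr$. Hence, at each $t$,

$$
\mathrm E(\widehat g_b-r)^2=(T_br-r)^2+2(T_br-r)\mathrm E[Sr]+\mathrm E[(Sr)^2]+\mathrm E\,\mathrm{Var}[\widehat g_b\mid\mathbf Y].\tag{3}
$$

Let $\Omega=\{t\in(0,1): m\sigma(t)\ge1/2\}$.

**Lemma 1** *Assume A1, A2, $b\to0$ and $m^2b\to\infty$. For every fixed interval $I\subset[0,1]$,*

$$
mb^{1/2}\int_{I\cap\Omega}\mathrm E[(Sr)^2]\to\int_Ir^2V,\qquad mb^{1/2}\int_{I\cap\Omega}(\mathrm E[Sr])^2\to0,
$$

$$
nb^{1/2}\int_{I\cap\Omega}\mathrm E\,\mathrm{Var}[\widehat g_b\mid\mathbf Y]\to\int_IrV.
$$

**Theorem 2** *Under A1–A3,*

$$
\mathrm{MISE}[\widehat g_b]=\{\|T_br-r\|^2+\mathcal V_b\}\{1+o(1)\}.
$$

Here $r$ may be discontinuous, and $n$ and $m$ may grow at unrelated speeds. It remains to study the deterministic term. Let $\mathcal D$ consist of the functions $f$ such that $f'$ is locally absolutely continuous on $(0,1)$ and $\|f'\|+\|wf''\|<\infty$, up to equality almost everywhere. This space strictly contains $C^2[0,1]$, and its members are bounded.

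**Lemma 3** *Let $r\in L^2(0,1)$ and $b\to0$.*

(i). *If $r\in\mathcal D$, then $(T_br-r)/b\to\mathcal Lr$ in $L^2(0,1)$.*

(ii). *If $r\notin\mathcal D$, then $\|T_br-r\|/b\to\infty$.*

We can now give the sharp form of (1).

**Theorem 4** *Assume A1 and $b\to0$.*

(i). *If $r\in\mathcal D$ and (2) holds, then (1) holds. In particular, $b=\min(n,m)^{-2/5}$ gives MISE $O(n^{-4/5}+m^{-4/5})$.*

(ii). *If $r\in\mathcal D$ and $\inf r>0$, then (1) holds only if (2) holds.*

(iii). *If A2 and A3 hold and $r\notin\mathcal D$, then $\mathrm{MISE}[\widehat g_b]/(n^{-4/5}+m^{-4/5})\to\infty$.*

For $c>0$, the restriction $b\gg m^{-1/2}\log m$ is thus replaced by $b\gg m^{-2}(\log m)^2$, and this cannot be weakened.

## 3. Blockwise beta kernel density ratio estimator

We split each sample in half. To keep the notation of Section 2, suppose that there are $2n$ and $2m$ observations, the second halves being $X_1',\ldots,X_n'$ and $Y_1',\ldots,Y_m'$. Halving the sample sizes changes the rates below only by constant factors. The functions $G$ and $\widehat g_b$ are computed from the first halves. For $q=1,2,\ldots$, put

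$$
\widehat g_{q,b}=\sum_{l=1}^q(-1)^{l-1}\binom ql\widehat g_{lb},\qquad T_{q,b}=\sum_{l=1}^q(-1)^{l-1}\binom qlT_{lb}.
$$

For $M\in\{1,2,4,\ldots\}$ with $M\le m/2$, define a left and a right block,

$$
\{x: M\le mG(x)<2M,\ G(x)\le\tfrac12\},\qquad\{x: M\le m(1-G(x))<2M,\ G(x)>\tfrac12\}.
$$

For such a block $J$, let $\tau=M/m$, let $\chi_J$ be its indicator, and let $n_J$ be the number of $X_i$ in $J$. The candidates on $J$ are the zero function and the functions $\chi_J\,\widehat g_{q,4^{-j}\tau}$ with positive integers $q,j$ satisfying

$$
2^q\le j\le\log_2\min(M,n_J).\tag{4}
$$

Let $\widehat f_J$ be a candidate minimizing

$$
\mathrm{CV}(f)=\frac1m\sum_{l=1}^mf(Y_l')^2-\frac2n\sum_{i=1}^nf(X_i').
$$

The blockwise beta KDRE is $\widehat g^*=\sum_J\widehat f_J$.

The ingredients have precedents. Extrapolation in the smoothing parameter goes back to Schucany and Sommers (1977); for beta and related kernels see Igarashi (2016) and Igarashi and Kakizawa (2020). The criterion is the least squares contrast of Kanamori et al. (2009), also used in the simulations of Igarashi (2019). Hold-out bandwidth selection was studied by Wegkamp (1999), and local bandwidths for relative densities by Cao et al. (2001).

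### 3.1. Asymptotic properties

Let $0\le a<1/2$. For a block $J$, write

$$
A=\tau^{-a},\qquad N=N_\tau=\min(m\tau,n\tau^{1-a}),\qquad\mathcal R_J=\mathrm E\int_J(\widehat g^*-g)^2f_Y.
$$

Let $J^*=[\tau/2,\min(4\tau,3/4)]$ for a left block, and let $J^*$ be the reflection of this interval about $1/2$ for a right block.

**Lemma 5** *Assume A1 and $r\le Lw^{-a}$. Fix $q$ and $0<\epsilon\le1/2$. There is $C=C(c,a,L,q,\epsilon)$ such that $\mathcal R_J\le CA^2\tau$ and, whenever $2^q\le j\le\log_2N$,*

$$
\mathcal R_J\le C\int_{J^*}(T_{q,4^{-j}\tau}r-r)^2+CA^2\tau\,\frac{2^j+N^\epsilon}N.
$$

For $s>0$, let $\mathcal G(s,a,L)$ be the set of pairs $(f_X,f_Y)$ satisfying A1 such that $r\le Lw^{-a}$ and, for every $t\in(0,1)$, some polynomial $Q_t$ of degree less than $s$ satisfies

$$
|r(u)-Q_t(u)|\le Lw(t)^{-a-s}|u-t|^s\qquad\text{for }|u-t|\le w(t)/2.
$$

**Lemma 6** *On $\mathcal G(s,a,L)$, if $2q\ge s$ and $j\ge2^q$, then $|T_{q,4^{-j}\tau}r-r|\le CA2^{-js}$ on $J^*$, where $C=C(c,s,a,L,q)$.*

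Put $\gamma=2s/(2s+1)$ and

$$
\rho_k(\lambda)=\begin{cases}k^{-\min(\gamma,\lambda)},&\lambda\ne\gamma,\\k^{-\gamma}\log k,&\lambda=\gamma,\end{cases}\qquad \rho_{n,m}=\rho_n\Big(\frac{1-2a}{1-a}\Big)+\rho_m(1-2a).
$$

Summing over the blocks gives the following result.

**Theorem 7** (i). *Under A1, for every $r\in\mathcal D$,*

$$
\mathrm{MISE}[\widehat g^*]=o(n^{-4/5}+m^{-4/5}).
$$

(ii). *For all $s>0$, $0\le a<1/2$ and $L>1$, there is $C$ such that, for all $n,m\ge2$,*

$$
\sup_{\mathcal G(s,a,L)}\mathrm{MISE}[\widehat g^*]\le C\rho_{n,m}.
$$

No estimator, whether based on ranks or not, has a better rate on these classes.

**Theorem 8** *For the same $s,a,L$, there is $C$ such that, for all $n,m\ge2$, every estimator $\widehat g$ from samples of sizes $n$ and $m$ satisfies*

$$
\sup_{\mathcal G(s,a,L)}\mathrm{MISE}[\widehat g]\ge\rho_{n,m}/C.
$$

For $s=2$, for instance, the term $n^{-4/5}$ persists exactly for $a<1/6$, and the term $m^{-4/5}$ exactly for $a<1/10$.

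## 4. Examples

Let $m=n$, $b\to0$ and $nb\ge1$. We use two facts. If $r\le Lw^{-a}$, Lemma A.1 below gives $|(T_br)'|\le Cb^{-1-a}$. Also, a function whose derivative is at least $\lambda$ in absolute value on an interval of length $h$ has squared norm at least $\lambda^2h^3/12$.

**A. Normal shift.** Let $X_1\sim N(\mu,1)$ with $\mu<0$, and $Y_1\sim N(0,1)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x=\Phi^{-1}(t)$. Then $r(t)=e^{\mu x-\mu^2/2}$, and $r^{(i)}(t)$ is a polynomial in $x$ times $r(t)/\phi(x)^i$. Hence $|r^{(i)}|\le C_{a,i}w^{-a-i}$ for all $a>0$ and $i\ge0$.

Moreover, $|r'(t)|\ge1/t$ near zero. Applying the two facts on $(0,h)$, with $h$ a small multiple of $b^{1+a}$, gives $\|T_br-r\|^2\ge b^{1+a}/C$. By Theorems 2 and 7, for every $\epsilon>0$ and large $n$,

$$
\mathrm{MISE}[\widehat g_b]\ge n^{-2/3-\epsilon},\qquad\mathrm{MISE}[\widehat g^*]\le n^{-1+\epsilon}.
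$$

**B. Exponential scale.** Let $X_1$ and $Y_1$ be exponential with rates $1-a$ and $1$, where $0<a<1/4$. Then $r(t)=(1-a)(1-t)^{-a}$. The same argument on $(1-h,1)$, with $h$ a small multiple of $b$, gives $\|T_br-r\|^2\ge b^{1-2a}/C$. Thus, for large $n$,

$$
\mathrm{MISE}[\widehat g_b]\ge C^{-1}n^{-(2-4a)/(3-4a)},\qquad\mathrm{MISE}[\widehat g^*]\le Cn^{-(1-2a)}.
$$

In both examples the gain is a power of $n$.

## 5. Conclusion

Under A1–A3, the weighted MISE of the beta KDRE is asymptotically its deterministic squared bias plus $\mathcal V_b$, and the rate $n^{-4/5}+m^{-4/5}$ is available exactly on $\mathcal D$. The blockwise estimator is faster throughout $\mathcal D$ and attains the minimax rate on every class in Theorem 7. The results are univariate, and the constants in Section 3 have not been optimized.

## Appendix. Proofs

Throughout, $0<b\le1$, $N_0=\min(n,m)$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $C$ may depend on fixed parameters, but not on $n,m,b$ or the block. Under A2, $\mathcal V_b\asymp1/(N_0b^{1/2})$. Put

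$$
\bar w=w+b,\quad\sigma=\sigma(t),\quad z=\frac{|u-t|}{\sigma},\quad H_d(u,t)=\frac{(1+z)^{-d}}{\sigma},\quad\Lambda_d(u,t)=\frac{(1+z)^{-d}}{\{bw(u)\}^{1/2}}.
$$

Since $|w(u)-w(t)|\le z\sigma$, we have

$$
b\le\sigma\le\bar w(t),\quad\bar w(u)\le(1+z)\bar w(t),\quad\bar w(t)\le2(1+z)^2\bar w(u),\quad H_{d+1}\le\Lambda_d.\tag{A.1}
$$

Let $I_k=[Y_{(k)},Y_{(k+1)})$, $0\le k\le m$, where $Y_{(0)}=0$ and $Y_{(m+1)}=1$. Write $D_k$ for its length, $P_k=\int_{I_k}r$, and $n_k$ for the number of $X_i$ in it. Beta moments give $\|D_k\|_p\asymp1/m$ and $\|Y_{(k)}\|_p\le Ck/m$. Also,

$$
\mathrm E[D_kn_k^2]/n^2\asymp\mathrm E[D_k(P_k/n+P_k^2)].\tag{A.2}
$$

This is at most $C/(m^2N_0)$ if $r$ is bounded, and at least $1/(Cm^2N_0)$ if $\inf r>0$.

**Lemma A.1** (i). *For every $d$, $K_b\le CH_d$ on $[0,1]^2$. If $w(t)\ge b$, then $K_b(t,t)\ge1/(C\sigma)$.*

(ii). *For $0<u<1$ and $0\le t\le1$,*

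$$
\Big|\partial_u\log K_b+\frac{u-t}{\sigma^2}\Big|\le\frac{C(1+z)^2}{w(u)},\qquad\Big|\partial_t\log K_b-\frac{u-t}{\sigma^2}\Big|\le\frac{C(1+z)^2}{\{w(u)\bar w(t)\}^{1/2}}.
$$

(iii). *We have $\int_0^1H_3(u,t)\,dt\le C$ and, for $0\le a<1/2$, $\int_0^1\Lambda_4(u,t)w(u)^{-a}du\le C\bar w(t)^{-a}$.*

**Proof** (i). Let $t_0=(t+bc)/(1+2bc)$, so that $|t_0-t|\le cb$, and let $\mathrm{KL}(t,u)=\int_t^u(v-t)/w(v)\,dv$. Stirling's bound $\Gamma(x+1)\asymp(x+1)^{1/2}(x/e)^x$, $x\ge0$, gives

$$
K_b(u,t)\asymp\sigma^{-1}\exp\{-(1/b+2c)\mathrm{KL}(t_0,u)\}.
$$

Between $t_0$ and $u$ we have $w(v)\le C\bar w(t)+|u-t_0|$. So $\mathrm{KL}(t_0,u)/b\ge z_0^2/\{C(1+z_0)\}$, where $z_0=|u-t_0|/\sigma\ge z-c$. This proves the upper bound. Between $t$ and $t_0$ we have $w(v)\ge w(t)$. So $\mathrm{KL}(t_0,t)\le Cb$ if $w(t)\ge b$, which proves the lower bound.

(ii). The first bound follows from $\partial_u\log K_b=\{t-u+bc(1-2u)\}/\{bw(u)\}$ and $|\bar w(t)-w(u)|\le(1+z)\sigma$.

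For the second, let $\mu=\int uK_b(u,t)du$. Then $|\mu-t|\le Cb$ and $w(\mu)\asymp\bar w(t)$. The digamma function is $\log x+O(1/x)$ for $x\ge1$, so

$$
\partial_t\log K_b=b^{-1}(\operatorname{logit}u-\operatorname{logit}\mu)+O(1/\bar w(t)).
$$

The inequality $|x|\le2|\sinh(x/2)|$ gives $|\operatorname{logit}u-\operatorname{logit}\mu|\le|u-\mu|\{w(u)w(\mu)\}^{-1/2}$. Therefore

$$
\Big|\operatorname{logit}u-\operatorname{logit}\mu-\frac{u-\mu}{w(\mu)}\Big|=\Big|\int_\mu^u\frac{w(\mu)-w(v)}{w(\mu)w(v)}dv\Big|\le\frac{(u-\mu)^2}{w(\mu)^{3/2}w(u)^{1/2}}.
$$

Finally, $(u-\mu)/\{bw(\mu)\}=(u-t)/\sigma^2+O((1+z)/\bar w(t))$. Now use $|u-\mu|\le C\sigma(1+z)$ and (A.1).

(iii). We have $\sigma(t)^2\le\sigma(u)\{\sigma(u)+|u-t|\}$, and the same with $u$ and $t$ exchanged. Hence $H_3\le8\sigma(u)/\{\sigma(u)+|u-t|\}^2$, which gives the first bound.

On $\{w(u)\ge b\}$, (A.1) gives $\Lambda_4w(u)^{-a}\le C\bar w(t)^{-a}H_2$, and $\int H_2\,du\le2$. On $\{w(u)<b\}$, it gives $(1+z)^{-4}\le C\{b/\bar w(t)\}^a$, while $\int_{\{w<b\}}b^{-1/2}w^{-1/2-a}\le Cb^{-a}$. $\square$

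The next lemma controls the effect of ranking without reference to $r$. It rests on the opposite signs of the leading terms in Lemma A.1 (ii), which make a common shift of $u$ and $t$ nearly harmless.

**Lemma A.2** *Let $p,d\ge1$, $u,t\in(0,1)$ and $\mathcal E=\{0<G(u)<1\}$.*

(i). *If $t\in\Omega$, then $\|\widehat K(u,t)\|_p\le CH_d$ and $\|\Delta(u,t)\|_p\le C(m\sigma)^{-1/2}\Lambda_d$.*

(ii). *If $t\notin\Omega$, then $\|\widehat K(u,t)\chi_{\mathcal E}\|_p\le C\widetilde\sigma(t)^{-1}(1+m|u-t|)^{-2}$, where $\widetilde\sigma=\{b(w+1/m)\}^{1/2}$.*

**Proof** Let $R\ge1$ denote random variables each of whose moments is bounded by a constant. Products of such variables are of the same kind. If $W$ is binomial with mean $\mu$, and $x>0$ satisfies $x(\mu+x)\ge1/4$, then

$$
1/R\le(W+x)/(\mu+x)\le R.\tag{A.3}
$$

Indeed, $\|W\|_p\le C(\mu+1)$ and $\mu+x\ge1/2$ give the upper bound. The reciprocal is at most 2 outside the event $\{W<\mu/2\}$, which has probability at most $e^{-\mu/8}$. It is always at most $1+\mu/x\le1+4\mu(\mu+1)$. This gives the lower bound.

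(i). Put $\delta(v)=G(v)-v$, $\xi=\delta(u)-\delta(t)$, $u_\theta=u+\theta\delta(u)$ and $t_\theta=t+\theta\delta(t)$, for $0\le\theta\le1$. Apply (A.3) to $mG(t)$ and $m-mG(t)$ with $x=mb$, and to $m|G(u)-G(t)|$ with $x=m\sigma$. Note that $\bar w(v)\asymp(v+b)(1-v+b)$, and that $G$ is monotone. Simultaneously for all $\theta$, we obtain

$$
1/R\le\bar w(t_\theta)/\bar w(t)\le R,\qquad H_d(u_\theta,t_\theta)\le RH_d(u,t).
$$

Taking $\theta=1$ proves the first claim.

On $\mathcal E$, (A.3) with $x=1$ also gives $w(u_\theta)\ge w(u)/R$. With $z_\theta=|u_\theta-t_\theta|/\sigma(t_\theta)$, Lemma A.1 (ii) yields

$$
\frac d{d\theta}\log K_b(u_\theta,t_\theta)=-\frac{\xi(u_\theta-t_\theta)}{\sigma(t_\theta)^2}+O\Big((1+z_\theta)^2\Big[\frac{|\delta(u)|}{w(u_\theta)}+\frac{|\delta(t)|}{\{w(u_\theta)\bar w(t_\theta)\}^{1/2}}\Big]\Big).\tag{A.4}
$$

Multiplying by $K_b(u_\theta,t_\theta)$ and integrating over $\theta$, we get

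$$
|\Delta|\chi_{\mathcal E}\le RH_{d+2}\Big[\frac{|\xi|}\sigma+\frac{|\delta(u)|}{w(u)}+\frac{|\delta(t)|}{\{w(u)\bar w(t)\}^{1/2}}\Big].
$$

Suppose that $mw(u)\ge1$. Rosenthal's inequality bounds the $L^{2p}$ norms of $\xi$, $\delta(u)$ and $\delta(t)$ by constant multiples of $(1+z)(\sigma/m)^{1/2}$, $\{w(u)/m\}^{1/2}$ and $\{\bar w(t)/m\}^{1/2}$, respectively. On $\mathcal E^c$, use the first claim, Hölder's inequality and $\Pr(\mathcal E^c)\le2e^{-mw(u)}$. Altogether,

$$
\|\Delta\|_p\le CH_{d+1}[(m\sigma)^{-1/2}+\{mw(u)\}^{-1/2}].
$$

If $mw(u)<1$, this follows directly from the first claim. By (A.1), the right side is at most $C(m\sigma)^{-1/2}\Lambda_d$.

(ii). Here $mb<1/2$ and $\widetilde\sigma(t)\le1/m$. For $u',t'\in\{0,1/m,\ldots,1\}$ with $0<u'<1$,

$$
K_b(u',t')\le C\widetilde\sigma(t')^{-1}\{1+|u'-t'|/\widetilde\sigma(t')\}^{-2}.
$$

For $0<t'<1$, this holds because $\sigma(t')\asymp\widetilde\sigma(t')$. Otherwise, it holds because $K_b(u',t')\le Cb/|u'-t'|^2$ and $b\le\widetilde\sigma(t')\le|u'-t'|$. Substitute $u'=G(u)$ and $t'=G(t)$, and apply (A.3) with $x=1$ to the same three binomial variables as in (i). $\square$

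**Proof of Lemma 1** By Lemma A.2 (i), the Minkowski and Cauchy–Schwarz inequalities, and Lemma A.1 (iii),

$$
mb^{1/2}\int_\Omega\mathrm E[(Sf)^2]\le Cb^{1/2}\iint\frac{\Lambda_4(u,t)}{\sigma(t)}f(u)^2\,du\,dt\le C\int f^2V.
$$

Similarly, $b^{1/2}\int_\Omega\int\mathrm E[\widehat K^2]|f|\,du\,dt\le C\int|f|V$. Next,

$$
n\mathrm{Var}[\widehat g_b\mid\mathbf Y]=\int\widehat K^2r\,du-(T_br+Sr)^2.
$$

The last square has bounded expected integral over $\Omega$, because $\|T_br\|^2\le\iint K_br^2\le C\|r\|^2$. It is therefore negligible.

Since $C[0,1]$ is dense in $L^2(V\,dt)$, the two uniform bounds reduce the remaining limits to the case of a continuous function $f$ in place of $r$. For such $f$, the normalized integrands are bounded by $Cb^{1/2}/\sigma(t)\le CV(t)$. So it suffices to find their limits at a fixed $t\in(0,1)$. There $m\sigma\to\infty$, and eventually $t\in\Omega$.

Fix $y$ and put $u=t+\sigma y$. Stirling's formula gives $\sigma K_b(u,t)\to\phi(y)$. We have $\delta(u),\delta(t)=O_p(m^{-1/2})$ and $\xi/\sigma=O_p((m\sigma)^{-1/2})$. Thus (A.4) gives $\log(\widehat K/K_b)=-y\xi/\sigma+o_p((m\sigma)^{-1/2})$, and

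$$
\sigma\widehat K\to\phi(y),\qquad(m\sigma)^{1/2}\{\sigma\Delta-\phi'(y)\xi/\sigma\}\to0
$$

in probability. For $|u-t|\le w(t)/2$, both left sides have $L^4$ norm at most $C(1+|y|)^{-2}$. So the convergence holds in $L^2$ and can be integrated in $y$. The other $u$ are negligible, since $\int_{|u-t|>w(t)/2}\Lambda_5\,du\to0$.

Consequently $\sigma\int\mathrm E[\widehat K^2]f\,du\to f(t)/(2\sqrt\pi)$. Extending $\delta$ by zero and integrating by parts, we also get

$$
Sf(t)=-\frac{f(t)}\sigma\int_0^1\phi\Big(\frac{u-t}\sigma\Big)d\{G(u)-u\}+o((m\sigma)^{-1/2})\quad\text{in }L^2.
$$

The leading term has mean zero and variance $f(t)^2\{1+o(1)\}/(2\sqrt\pi m\sigma)$. Since $b^{1/2}/(2\sqrt\pi\sigma)\to V(t)$, all three limits follow. $\square$

**Proof of Theorem 2** Integrate (3) over $\Omega$ and apply Lemma 1. The cross term is $\|T_br-r\|\,o(\mathcal V_b^{1/2})$. If $mb\ge1$, then $\Omega=(0,1)$ and the proof is complete.

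Now let $r$ be bounded and let (2) hold. The set $\Omega^c$ has length at most $C/(m^2b)=o(\mathcal V_b)$. So it is enough to show that $\int_{\Omega^c}\mathrm E\widehat g_b^2=o(\mathcal V_b)$.

By Lemma A.2 (ii), the part of $\widehat g_b(t)$ coming from observations with $0<G(X_i)<1$ has second moment at most $C/\{mN_0\widetilde\sigma(t)^2\}$. The integral of this bound is at most $C\log m/(mN_0b)=o(\mathcal V_b)$.

The remaining part vanishes if $c>0$. If $c=0$, it equals $(1+1/b)n_k/n$ on $I_k$ for $k\in\{0,m\}$, and vanishes elsewhere. By (A.2), it contributes at most $C/(m^2N_0b^2)=o(\mathcal V_b)$. $\square$

**Proof of Lemma 3** The argument is of the kind used for saturation of Bernstein-type operators; see Ditzian and Totik (1987).

(i). For $f\in C^2[0,1]$, Taylor's formula and the beta moments give $(T_bf-f)/b\to\mathcal Lf$ uniformly (Igarashi (2019), Lemmas 2 (i) and A.1). Such functions are dense in $\mathcal D$ for the seminorm $\|f'\|+\|wf''\|$: take $f(1/2+\lambda(t-1/2))$ with $\lambda\uparrow1$, and then mollify. It remains to prove

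$$
\|T_bf-f\|\le Cb(\|f'\|+\|wf''\|),\qquad f\in\mathcal D.\tag{A.5}
$$

We have $T_bf(t)-f(t)=O(b)f'(t)+\int k(v,t)f''(v)dv$, where $k(v,t)=\int_0^v(v-u)K_b(u,t)du$ for $v<t$. The case $v>t$ is symmetric. Lemma A.1 (i) and (A.1) give both

$$
k(v,t)\le Cv^2H_3(v,t)\quad\text{and}\quad k(v,t)\le C\sigma^2H_5(v,t)\le Cb\bar w(v)H_3(v,t).
$$

Since $H_3\le1/b$, it follows that $k(v,t)\le Cb\{w(v)H_3(v,t)+\chi_{\{1/2<v<t\}}\}$. The kernel $H_3$ defines a bounded operator on $L^2$, by Lemma A.1 (iii) and Schur's test. By Hardy's inequality, the $L^2(1/2,1)$ norm of $\int_{1/2}^t|f''|$ is at most $4\|wf''\|$. This proves (A.5).

(ii). Suppose that $\|T_br-r\|\le Cb$ along a sequence $b\to0$, and let $\varphi\in C_c^\infty(0,1)$. Uniformly for $t$ in the support of $\varphi$,

$$
K_b(u,t)=\{2\pi bw(t)\}^{-1/2}\{w(u)/w(t)\}^ce^{-\mathrm{KL}(t,u)/b}\{1+O(b)\}.
$$

As a function of $t$, $\mathrm{KL}(t,u)$ is minimal at $u$, with second derivative $1/w(u)$. Laplace's method gives, for the adjoint operator, $T_b^*\varphi(u)=\varphi(u)+O(b)$ uniformly on compact subsets of $(0,1)$. Near the endpoints, $T_b^*\varphi$ is exponentially small.

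Hence $(T_b^*\varphi-\varphi)/b$ is bounded in $L^2$. By (i), it converges weakly to $\mathcal L^*\varphi$. Thus $|\int r\mathcal L^*\varphi|\le C\|\varphi\|$, that is, $\mathcal Lr=h\in L^2$ as a distribution. Since $(w^{2c+2}r')'=2w^{2c+1}h$,

$$
r'(t)=w(t)^{-2c-2}\Big\{C_0+2\int_0^tw^{2c+1}h\Big\}.
$$

On $(0,1/2)$, the integral term contributes at most $Ct^{-1}\int_0^t|h|$, which is in $L^2$ by Hardy's inequality. If $C_0\ne0$, then $|r|\asymp t^{-2c-1}$ near zero, contrary to $r\in L^2$. The same argument applies at 1. So $r'\in L^2$, and $\mathcal Lr=h$ then gives $wr''\in L^2$. Hence $r\in\mathcal D$. $\square$

**Proof of Theorem 4** Parts (i) and (iii) follow from Theorem 2 and Lemma 3, since $\inf_b\{\lambda b^2+1/(N_0b^{1/2})\}\asymp\lambda^{1/5}N_0^{-4/5}$.

For (ii), pass to a subsequence along which the quantity in (2) is bounded. Then $mb\to0$ and $b^2=o(\mathcal V_b)$. Define

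$$
(l,\Theta)=\Big(\lfloor m^{1/2}\rfloor,\frac{\log m}{mN_0b}\Big)\ \text{ if }c>0,\qquad(l,\Theta)=\Big(1,\frac1{m^2N_0b^2}\Big)\ \text{ if }c=0.
$$

Along the subsequence, $\Theta\ge\mathcal V_b/C$ and $l/m=o(\Theta)$.

On $I_k$, we have $\widehat g_b\ge K_b(k/m,k/m)n_k/n$. Lemma A.1 (i) gives $K_b(k/m,k/m)^2\ge m/(Cbk)$ for $1\le k<l$, and $K_b(0,0)>1/b$ if $c=0$. By (A.2), $\mathrm E\int_0^{Y_{(l)}}\widehat g_b^2\ge\Theta/C$. Since $\mathrm E\int_0^{Y_{(l)}}r^2\le Cl/m$, eventually

$$
\mathrm E\int_0^{Y_{(l)}}(\widehat g_b-r)^2\ge\Theta/C.\tag{A.6}
$$

If $m^2b$ is bounded along a further subsequence, then $\Theta/\mathcal V_b\to\infty$ along it, and (1) fails.

Otherwise $m^2b\to\infty$. By Lemma 1, for fixed $h>0$ the interval $[h,1-h]$ contributes $\{1+o(1)\}b^{-1/2}\int_h^{1-h}(r/n+r^2/m)V$ to the MISE. Its overlap with (A.6) is negligible, because $\Pr(Y_{(l)}>h)$ is exponentially small in $m$ and $\widehat g_b\le C/b\le Cm^2$. Letting $h\to0$ gives $\liminf\mathrm{MISE}[\widehat g_b]/\mathcal V_b>1$ along the subsequence. Again (1) fails. $\square$

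**Proof of Lemma 5** By reflection, we may take $J=[Y_{(M)},Y_{(M')})$ with $M\le M'\le\min(2M,m/2+1)$. Put

$$
\ell(f)=\int_J(f-r)^2,\qquad P_J=\int_Jr,\qquad\bar r=\sup_Jr,\qquad\nu=nA\tau,
$$

so that $N=\min(M,\nu)$. Since $\ell(0)\le CY_{(M')}^{1-2a}$ and $P_J\le CY_{(M')}^{1-a}$, we have, for fixed $k$,

$$
\|\ell(0)\|_2\le CA^2\tau,\qquad\mathrm E[n_J(n_J-1)\cdots(n_J-k+1)]\le C\nu^k.\tag{A.7}
$$

If $M<4$, zero is the only candidate and the lemma follows. Let $M\ge4$. From $w(u)^{-a}\le u^{-a}+(1-u)^{-a}$, $\mathrm EY_{(M)}^{-1}=m/(M-1)$ and $\mathrm E(1-Y_{(M')})^{-1}\le C$, we get $\|\bar r\|_2\le CA$.

*Step 1: size of the candidates.* We have $P_k\le2LD_k\{Y_{(k+1)}^{-a}+(1-Y_{(k)})^{-a}\}$. The ratio $D_k/Y_{(k+1)}$ is independent of $Y_{(k+1)}$ and has $L^p$ norm at most $C/(k+1)$. By this and symmetry,

$$
\|P_k\|_p\le\frac Cm\Big\{\Big(\frac{k+1}m\Big)^{-a}+\Big(\frac{m-k+1}m\Big)^{-a}\Big\}.
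$$

Let $2^q\le j\le\log_2M$, $b=l4^{-j}\tau$ with $1\le l\le q$, and $M\le i<M'$. Then $\sigma(i/m)\ge2^{-j-1}\tau\ge1/(2m)$. We claim that $\sum_k\|P_k\|_pK_b(k/m,i/m)\le CA$. There are three ranges.

- For $M/2\le k\le3m/4$, $\|P_k\|_p\le CA/m$ and $\sum_kH_2(k/m,i/m)\le Cm$.
- For $k<M/2$, the kernel is at most $C/\tau$, and the norms sum to at most $CA\tau$.
- For $k>3m/4$, the kernel and the sum of the norms are both at most $C$.

Given $\mathbf Y$, the value of $\widehat g_b$ on $I_i$ is a sum of independent terms in $[0,C2^j/(n\tau)]$, with total mean $\sum_kP_kK_b(k/m,i/m)$. By Rosenthal's inequality, its $L^p$ norm is at most $CA(1+2^j/\nu)$. There are at most $M$ values of $i$, and $2^q\le\log_2M$. Hence, uniformly in $q$ and $j$,

$$
\Big\|\sup_J|\widehat g_{q,4^{-j}\tau}|\Big\|_p\le CM^{1/p}(\log M)A(1+2^j/\nu).\tag{A.8}
$$

*Step 2: selection.* Condition on the first halves. Let $f_*$ minimize $\ell$ among the candidates. Let $\kappa$ be the number of pairs satisfying (4), and $\bar f$ the largest supremum norm of a candidate. The difference $\mathrm{CV}(f)-\mathrm{CV}(f_*)$ has mean $\ell(f)-\ell(f_*)$ and variance at most $4\|f-f_*\|^2(\bar r/n+\bar f^2/m)$.

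Let $Z$ be the maximum, over $f\ne f_*$, of the absolute centred difference divided by $\|f-f_*\|$. Then

$$
\ell(\widehat f_J)-\ell(f_*)\le Z\|\widehat f_J-f_*\|\le Z\{\ell(\widehat f_J)^{1/2}+\ell(f_*)^{1/2}\}.
$$

Thus $\ell(\widehat f_J)^{1/2}\le\ell(f_*)^{1/2}+Z$. Bounding $Z^2$ by a sum over the candidates gives

$$
\mathcal R_J\le2\mathrm E\ell(f_*)+8\mathrm E[\kappa\bar r]/n+8\mathrm E[\kappa\bar f^2]/m.\tag{A.9}
$$

By (4), $\kappa^2\le C\min\{n_J^{2\epsilon},n_J(n_J-1)\}$. So (A.7) gives $\mathrm E[\kappa\bar r]/n\le CA^2\tau\min(1,\nu^{\epsilon-1})$.

For the last term, (A.7) with $k=4$ gives $\Pr(n_J\ge2^j)^{1/2}\le C\min(1,\nu/2^j)^2$ for $j\ge2$. This cancels the factor $(1+2^j/\nu)^2$ coming from (A.8). There are at most $(\log_2M)^2$ pairs $(q,j)$. By the Cauchy–Schwarz inequality, with $p=4/\epsilon$,

$$
\mathrm E[\kappa\bar f^2]\le CA^2M^{2/p}(\log M)^6\le CA^2M^\epsilon.
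$$

The last two terms of (A.9) are therefore at most $CA^2\tau\min(1,N^{\epsilon-1})$. Since $\ell(f_*)\le\ell(0)$, the first assertion follows.

*Step 3: a fixed candidate.* Let $2^q\le j\le\log_2N$ and $f=\chi_J\widehat g_{q,4^{-j}\tau}$. Then $\ell(f_*)\le\ell(f)+\bar rP_J\chi_{\{n_J<2^j\}}$. The identity

$$
(n+1)P\Pr\{\mathrm{Bin}(n,P)=i\}=(i+1)\Pr\{\mathrm{Bin}(n+1,P)=i+1\}
$$

gives $P_J\Pr(n_J<2^j\mid\mathbf Y)\le2^j/n$. So the second term has mean at most $CA^2\tau2^j/N$.

Binomial tail bounds give $\Pr(J\not\subset J^*)\le3e^{-M/C}$. Also $\|\ell(f)\|_2\le CMA^2\tau$, by (A.7) and (A.8). This event thus contributes at most $CA^2\tau/M$ to $\mathrm E\ell(f)$.

For $t\in J^*$, we have $3\tau/8\le w(t)\le4\tau$. For each $b=l4^{-j}\tau$ with $1\le l\le q$, it follows that $\sigma\ge2^{-j-1}\tau$ and $t\in\Omega$. By Lemmas A.2 (i) and A.1 (iii),

$$
\mathrm E\{\widehat g_b(t)-T_br(t)\}^2\le C\Big(\frac{A^2}{m\sigma}+\frac A{n\sigma}\Big)\le\frac{CA^22^j}N.
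$$

Combining the $q$ terms and integrating over $J^*$ completes the proof. $\square$

**Proof of Lemma 6** Consider a left block and $t\in J^*$, so that $t\asymp w(t)\asymp\tau$. The polynomial $Q_t$ is bounded by $CA$ on $\{|u/t-1|\le1/8\}$. Hence $Q_t(u)=\sum_{k<s}\alpha_k(u/t)^k$ with $|\alpha_k|\le CA$. Consequently, for all $u\in(0,1)$,

$$
|r(u)-Q_t(u)|\le C\{A+w(u)^{-a}\}(|u-t|/\tau)^s.
$$

For $b=l4^{-j}\tau$ with $l\le q$, we have $\sigma\le C2^{-j}\tau$ and $z^sK_b\le C\Lambda_4$. So Lemma A.1 (iii) gives $|T_b(r-Q_t)(t)|\le CA2^{-js}$. Next,

$$
\int_0^1(u/t)^kK_b(u,t)du=\psi_k(b/t),\qquad\psi_k(y)=\prod_{i=1}^k\frac{1+(c+i)y}{1+(2c+1+i)ty}.
$$

The derivatives of $\psi_k$ are bounded on $[0,2]$, uniformly in $t$. For $y=4^{-j}\tau/t$, the quantity $\sum_{l=1}^q(-1)^{l-1}\binom ql\psi_k(ly)-\psi_k(0)$ is, up to sign, a $q$th difference. It is thus $O(4^{-jq})=O(2^{-js})$. Since $Q_t(t)=r(t)$, the lemma follows. $\square$

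**Proof of Theorem 7** Outside the blocks $\widehat g^*=0$. This region contributes

$$
\int_0^1r(t)^2\{t^m+(1-t)^m\}dt\le Cm^{2a-1},
$$

which is small enough in both parts.

(i). Take $a=0$, $q=2$ and $\epsilon=1/10$, so that $N=\tau N_0$. By Lemma 3 (i),

$$
\|T_{2,b}r-r\|=\|2(T_br-r)-(T_{2b}r-r)\|=o(b).
$$

The bias term of Lemma 5 is therefore $\tau\,o(2^{-4j})$ as $j\to\infty$, uniformly in $\tau$. Take $2^j$ of order $\eta N^{1/5}$, and let $N\to\infty$ and then $\eta\to0$. Together with $\mathcal R_J\le C\tau$, this gives $\mathcal R_J\le\tau N^{-4/5}\psi(N)$, where $\psi$ is bounded and tends to zero at infinity. The values of $\tau$ form a geometric sequence, so

$$
\sum_J\mathcal R_J\le N_0^{-4/5}\sum_J\tau^{1/5}\psi(\tau N_0)=o(N_0^{-4/5}).
$$

(ii). Take $q=\lceil s/2\rceil$, $\epsilon=\min\{1/2,1/(2s+1)\}$ and $j=\lfloor(\log_2N)/(2s+1)\rfloor$. If $j\ge2^q$, apply Lemmas 5 and 6. Otherwise $N\le C$, and we use $\mathcal R_J\le CA^2\tau$. In both cases $\mathcal R_J\le C\tau^{1-2a}(1+N_\tau)^{-\gamma}$. The sum over the blocks is at most a constant times

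$$
\int_0^1t^{-2a}\{(1+nt^{1-a})^{-\gamma}+(1+mt)^{-\gamma}\}dt\asymp\rho_{n,m}.\tag{A.10}
$$

Here we used $\int_0^1v^{\lambda-1}(1+kv)^{-\gamma}dv\asymp\rho_k(\lambda)$, with $v=t^{1-a}$ in the first term. $\square$

**Proof of Theorem 8** We use Assouad's method (Tsybakov (2009), Chapter 2). As in Remark 9 of Holzmann and Meister (2026), either density may be perturbed. Here the choice varies with the location.

Let $\zeta$ be smooth, supported in $(1,2)$ and equal to 1 on $[5/4,7/4]$, with $0\le\zeta\le1$. Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\tau$ range over $\{2^{-2},\ldots,2^{-k_0}\}$. For small $\eta>0$, define a density on $[0,1]$ by

$$
r_0(t)=Z_0^{-1}\Big\{1+\eta\sum_\tau\tau^{-a}\zeta(t/\tau)\Big\},\qquad 1\le Z_0\le2.
$$

On $[5\tau/4,7\tau/4]$ it equals a constant $\alpha_\tau\in[\eta\tau^{-a}/2,2\tau^{-a}]$. Divide this interval into $k_\tau=\lceil(1+N_\tau)^{1/(2s+1)}\rceil$ equal cells $I$. Let $\varphi_I$ be $\eta k_\tau^{-s}\varphi$ transferred affinely to $I$. For $\omega_I\in\{0,1\}$, put $r_\omega=r_0(1+\sum_I\omega_I\varphi_I)$.

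The function $r_\omega-Z_0^{-1}$ is a sum over $\tau$ of two smooth pieces supported in $[\tau,2\tau]$. Their $i$th derivatives are at most $C\eta\tau^{-a-i}k^{i-s}$, with $k=1$ and $k=k_\tau$, respectively. For $i=\lceil s\rceil-1$ and $x=k|u-t|/\tau$, the Taylor remainder of degree $i$ of a piece is at most

$$
C\eta\tau^{-a}k^{-s}\min(x^i,x^{i+1})\le C\eta\tau^{-a-s}|u-t|^s.
$$

The window $|u-t|\le w(t)/2$ meets boundedly many supports, all with $\tau\asymp w(t)$. Since $L>1$, every $r_\omega$ satisfies the conditions of $\mathcal G(s,a,L)$ when $\eta$ is small.

Say that a cell has type X if $n\tau^{-a}\le m$, and type Y otherwise. Define distributions on $[0,1]$ by

$$
f_X=r_0\Big(1+\sum_{\text{type X}}\omega_I\varphi_I\Big),\qquad F_Y^{-1}(t)=t+\sum_{\text{type Y}}\omega_I\int_0^t\varphi_I.
$$

The map $F_Y^{-1}$ preserves every cell, and $r_0$ is constant on each. Hence the relative density is $r_\omega$. Also $1/2\le f_Y\le2$, and the restriction of $(f_X,f_Y)$ to $I$ depends only on $\omega_I$.

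Changing one $\omega_I$ moves the joint law of the samples by a squared Hellinger distance at most $C\eta^2N_\tau k_\tau^{-2s-1}\le C\eta^2$. Fix $\eta$ so that this is at most 1. The minimum of the two joint densities then has integral at least $1/8$. The two versions of $g$ on $I$ have squared $L^2$ distance at least

$$
\tfrac12\alpha_\tau^2\int\varphi_I^2\ge\tau^{1-2a}k_\tau^{-2s-1}/C.
$$

So, averaged over $\omega$, the risk of any estimator on $I$ is at least a constant times this quantity. Summing over the cells gives the lower bound $C^{-1}\sum_\tau\tau^{1-2a}(1+N_\tau)^{-\gamma}$, with $C$ independent of $k_0$. Let $k_0\to\infty$ and use (A.10). $\square$
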